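# The Power of Two Choices Can Be Unstable Below Capacity on Finite-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the power of two choices (Po2), a user sends each new task to the shorter of its own queue and that of a random neighbor. We study this rule on static graphs of bounded degree, with identical users, Poisson tasks, exponential service and load $\rho<1$, so that every user would be stable alone. We prove that collaboration can nevertheless destabilize all of them. For every large $k$ there is an infinite connected $k$-regular graph on which every workload diverges whenever $1-c/k\le\rho<1$, where $c>0$ is an absolute constant. Some trees with two degrees are unstable at a fixed load, however large the degrees are. We also find the order of the effect. A graph whose balls grow at exponential rate $\gamma$ is uniformly stable if $\rho<e^{-\gamma}$, and none of $N$ users has mean workload above $2\log(2N)/(1-\rho)$. For loads near one, graphs with an absolute degree bound attain both this capacity loss and this workload, up to constant factors.

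## I. Introduction

Device-to-device (D2D) collaboration lets a busy device hand tasks to a less busy neighbor. Po2 is a natural protocol for this purpose, since it needs one comparison per task and no coordinator. In the limit of a large complete graph it gives workloads a doubly exponential tail [2], [3].

Wang, Ye and Lui [1] proposed Po2 for D2D graphs with finite, heterogeneous degrees. They were concerned with the burden on individual users as well as with the average. In their mean field model, a user's workload is determined by the load, its degree and the degree distribution. In their experiments, even the most burdened users gain from collaborating.

For the stochastic system, much less is known about individual users. Every finite graph is stable when $\rho<1$ [4], and symmetric networks admit bounds independent of their size [5]. A server can saturate if its degree diverges while its neighbors' degrees stay bounded [6]. These results leave a basic question: *if the degrees are bounded and $\rho<1$, is each user's mean workload bounded independently of the rest of the graph?*

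A negative answer faces three obstacles. First, a task never moves to a longer queue, so nothing seems to push work uphill. Second, on a finite graph the average user is never worse off than alone. Third, on a regular graph each link is used at the same rate from both ends, and the mean field model predicts the classical tail for every user.

In this paper we show that the answer is negative. The flow across a link depends on how *often* one queue exceeds the other, and not on how *much*. Suitable subgraphs use this to keep an output user at a higher level than their input users, and such subgraphs can be stacked indefinitely. Our contributions are as follows.

- **Instability.** For every large $k$, some infinite $k$-regular graph makes all workloads diverge at load $1-c/k$ (Theorem 4). Some trees with degrees $k$ and $\kappa k$, for a large constant $\kappa$, are unstable at a load $\rho_0<1$ that does not depend on $k$ (Theorem 5).
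- **Sharp orders.** Under a large absolute degree bound and for loads near one, growth rate $\gamma$ costs $\Theta(\gamma)$ of capacity in the worst case. The worst mean workload is $\Theta(\log N/(1-\rho))$ along arbitrarily large $N$ (Theorems 1 and 3).
- **Guarantees for every user.** Mean workloads are uniformly bounded if $\rho<1/2$ or if growth is subexponential. They are also bounded if, given $\rho$, the degrees are large enough and close enough to each other (Theorems 1 and 2).

The constants in our examples are far from practical values, and we do not optimize them.

## II. System Model

### A. System Overview

Users are the vertices of a static simple graph $\mathcal G$, finite or countable. Their degrees $d_u$ lie in a finite set $\mathcal K$ with extremes $1\le k_{\min}\le k_{\max}$. Each user has an exponential server of rate $1$ and generates tasks as a Poisson process of rate $\rho=1-\varepsilon\in(0,1)$. In the notation of [1], $\rho=x_c\lambda/\mu$ is the load left after offloading. The workload $Q_u(t)$ is the number of tasks at $u$.

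### B. D2D Collaboration

When $u$ generates a task, it polls a uniformly random neighbor. The task joins the shorter of the two queues, and a fair coin breaks ties. We construct the process from independent Poisson clocks: one of rate $\rho/d_u$ for each ordered pair of neighbors $(u,v)$, with a coin at each ring, and one service clock for each user. Since degrees are bounded, each $Q_u(t)$ depends on finitely many rings almost surely.

Put $w(y)=(1+\operatorname{sgn}y)/2$. Tasks leave $v$ at rate $D_v=\mathbf 1_{Q_v>0}$ and join it at rate

$$A_v=\rho\sum_{u\sim v}\Big(\frac1{d_u}+\frac1{d_v}\Big)w(Q_u-Q_v)=\rho+\sum_{u\sim v}J_{uv},\tag{1}$$

where $J_{uv}=\rho\,[w(Q_u-Q_v)/d_u-w(Q_v-Q_u)/d_v]$ is the net flow from $u$ to $v$.

**Half-edges.** A *network* is a graph whose users may also have half-edges, which count toward their degrees. A task that polls along a half-edge is discarded. Each half-edge at $v$ therefore adds $-\rho/d_v$ to the last expression in (1). To *cut* an edge is to replace it by two half-edges.

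**Lemma 1.** *Let $Q$ and $Q'$ be driven by the same clocks on the same network, and let $Q$ discard additional arriving tasks by any rule. If $Q(0)\le Q'(0)$ coordinate-wise, then $Q(t)\le Q'(t)$ for all $t$.*

See Appendix A for the proof. Thus cutting edges or lowering $\rho$ lowers all workloads. Also, from the empty state, the law of $Q(t)$ increases stochastically with $t$.

### C. Problem Formulation

Unless stated otherwise, the system starts empty. Define

$$W_v=\lim_{t\to\infty}\mathbb E\,Q_v(t).$$

Finite networks are positive recurrent (Appendix A), and there $W_v$ is the stationary mean. Without collaboration it would be $\rho/\varepsilon$.

We call $\mathcal G$ *uniformly stable* if $\sup_vW_v<\infty$. Let $\rho_c(\mathcal K)$ be the supremum of the loads at which every graph with degrees in $\mathcal K$ is uniformly stable. The question in Section I asks whether $\rho_c(\mathcal K)=1$.

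With $B(v,r)$ the ball of radius $r$ around $v$, the *growth rate* of $\mathcal G$ is

$$\gamma(\mathcal G)=\limsup_{r\to\infty}\frac1r\log\sup_v|B(v,r)|.$$

## III. Conditions for Uniform Stability

In this section we bound the workload of every user.

### A. Influence of Growth

**Theorem 1.** *On every graph of bounded degree the following hold.*

*a) If $\rho<1/2$, then $\mathbb P(Q_v(t)\ge i)\le(d_v/k_{\min})(2\rho)^i$ for all $v,t,i$.*

*b) If $\rho<e^{-\gamma(\mathcal G)}$, then $\mathcal G$ is uniformly stable.*

*c) If there are $N<\infty$ users, then $\frac1N\sum_vW_v\le\rho/\varepsilon$ and $\max_vW_v\le2\log(2N)/\varepsilon$.*

See Appendix A for the proof. Users in the plane with bounded density and bounded communication range form a graph with $\gamma=0$. Part b) covers them at every load below one.

### B. Influence of Degrees

**Theorem 2.** *Let $\kappa\ge1$ and $\rho(1+\kappa)/2<1$. There are $k^*$ and $C$, depending only on $\rho$ and $\kappa$, such that $\sup_vW_v\le C$ whenever $k_{\min}\ge k^*$ and $k_{\max}\le\kappa k_{\min}$.*

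See Appendix A for the proof. This is a counterpart, for the stochastic system, of the mean field bound in [1, Corollary 1], whose condition uses the mean degree in place of $k_{\min}$.

## IV. Instability under Heterogeneous Degrees

In this section we show that the growth condition and the worst-case bound in Theorem 1 have the right order.

### A. Well-Connected Groups

The users of a well-connected group stay close to their average workload. We need this under an exponential change of measure.

**Lemma 2.** *Consider a finite network in its stationary regime, with $\rho\ge1/2$ and all $A_v\le4$. Let $\mathcal C$ be a set of $n$ users of degree at most $n$. Let $h\in(0,1]$ and $\beta=h/1000$, and assume:*

1. *every $S\subset\mathcal C$ with $|S|\le n/2$ has at least $hn|S|$ edges to $\mathcal C\setminus S$;*
2. *at each $v\in\mathcal C$, the half-edges and the edges leaving $\mathcal C$ contribute at most $\beta$ in absolute value to $A_v-\rho$.*

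*Let $Z$ be the average workload in $\mathcal C$, and let $Y_v=Q_v-Z$. For every convex combination $Z'$ of workloads in the network and every $0\le\theta\le\beta^2$,*

$$\mathbb E\Big[e^{-\theta Z'}\sum_{v\in\mathcal C}\cosh(\beta Y_v)\Big]\le2n\,\mathbb E\,e^{-\theta Z'}.$$

See Appendix B for the proof.

### B. A Slowly Branching Chain

Fix a large cube $n$ and put $d=n^{2/3}$. A *cluster* consists of a clique on $n-1$ users and one more user, the *outlet*. One user of the clique is the *inlet*. The outlet is adjacent to $d-1$ of the other clique users.

For an integer $\ell\ge1$, arrange clusters in a rooted tree with levels $0,1,2,\dots$. A cluster at level $i$ has $\chi_i$ children, where $\chi_i=2$ if $\ell$ divides $i+1$ and $\chi_i=1$ otherwise. Join the outlet of each child to the inlet of its parent, and call the resulting graph $\mathcal G_\ell$.

Informally, a link carries work to the parent at rate about $1/d$ when the child is higher. It carries work back at rate only about $1/n$ when the parent is higher. The parent then tends to sit about $n$ tasks above the child. Differences inside a cluster are much smaller, so these gaps add up.

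**Theorem 3.** *There are absolute constants $k_0,c,C>0$ such that the following hold for every $0<\varepsilon\le c$.*

*a) There is an infinite connected graph with degrees at most $k_0$ and $\gamma\le C\varepsilon$ on which $Q_v(t)\to\infty$ in probability, for every user and every initial state.*

*b) There are arbitrarily large finite connected graphs with degrees at most $k_0$ and $\max_vW_v\ge c\log N/\varepsilon$.*

See Appendix B for the proof. Together with Theorem 1 b), this gives the following.

**Corollary 1.** *For graphs with degrees at most $k_0$ and growth rate at most $\gamma$, the supremum of the loads that guarantee uniform stability is $1-\Theta(\gamma)$ as $\gamma\to0$.*

## V. Instability under a Homogeneous Degree

On a $k$-regular graph, $J_{uv}=(\rho/k)\operatorname{sgn}(Q_u-Q_v)$, so no link favors a direction. In this section we obtain the gain from the skewness of workload distributions.

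### A. Circuits and Attainable Laws

A *source* is a finite connected network with all degrees equal to $k$ and one marked half-edge. The user holding that half-edge is its *root*. A source is *$H$-good* if the stationary workload of its root is at least $H$ with probability at least $2/3$.

A source can also serve as a *circuit*. To do so, join each of its unmarked half-edges to the marked half-edge of a separate source, called an *input*. The result is again a source. We also allow the trivial circuit, which returns its single input unchanged.

A law $\nu$ on $\mathbb Z\cup\{\pm\infty\}$ is *attainable* if, for every accuracy $\delta>0$, there are $c>0$ and $M$ with the following property. For every large $k$, some circuit with at most $k^M$ users satisfies

$$\mathbb P(Q_{\rm root}\ge H+x)\ge\nu[x,\infty]-\delta\qquad(x\in\mathbb Z,\ |x|\le1/\delta)\tag{2}$$

in stationarity, for all $\rho\in[1-c/k,1)$, all integers $H\ge0$ and all $H$-good inputs. The trivial circuit attains the law $\nu_0$ with mass $2/3$ at $0$ and $1/3$ at $-\infty$.

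The *score* of a law is $s_\nu(x)=\nu(x,\infty]-\nu[-\infty,x)$.

**Gates.** A *gate* is a single user attached to $k-1$ sources. It behaves like a birth-and-death chain.

**Lemma 3.** *Let $\nu$ be a mixture of two attainable laws, and put $\alpha=1+s_\nu$. If $\lim_{x\to-\infty}\alpha(x)>1>\lim_{x\to\infty}\alpha(x)$, then the law $q$ on $\mathbb Z$ with $q(x+1)=\alpha(x)q(x)$ is attainable.*

Applied to $\nu_0$, this gives an attainable law $\nu_1$ on $\mathbb Z$ with finite variance.

**Cliques.** A weakly attached clique makes long excursions both above and below its inputs.

**Lemma 4.** *The law $\nu_\infty$ with mass $1/2$ at each of $\pm\infty$ is attainable.*

See Appendix C for the proofs of both lemmas.

### B. A Cycle That Raises the Mean

For a law $\nu$ on $\mathbb Z$ and $p\in(0,1]$, let $T_p\nu$ be the law $q$ on $\mathbb Z$ with

$$q(x+1)=\big(1+p\,s_\nu(x)\big)\,q(x).\tag{3}$$

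The law $\nu_\infty$ has score zero. Applying Lemma 3 to $p\nu+(1-p)\nu_\infty$ therefore shows that $T_p$ preserves attainability.

**Lemma 5.** *Let $\nu$ be a law on $\mathbb Z$ with mean $m$ and variance at most $p^{-2/3}$. As $p\to0$, uniformly in $\nu$, the law $T_1T_1T_p\nu$ has mean $m+\frac16+o(1)$ and variance $O(p^{-1/2})$.*

See Appendix C for the proof. Informally, the first operator spreads the law around the median $m$. The second produces a skewed law whose interpolated median is near $m+\frac16$. The third concentrates around that median. Repeating the cycle turns $H$-good sources into an $(H+1)$-good source.

**Theorem 4.** *There are absolute constants $k_1,c>0$ such that the following hold for every $k\ge k_1$.*

*a) There is an infinite connected $k$-regular graph on which, for every $\rho\in[1-c/k,1)$, every user and every initial state, $Q_v(t)\to\infty$ in probability.*

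*b) There are arbitrarily large finite connected $k$-regular graphs with $\max_vW_v\ge c\log N/\log k$ at all these loads.*

See Appendix C for the proof.

### C. Discussion of Instability

**Large degrees.** With two different degrees, cliques are unnecessary and the load need not approach one as the degrees grow.

**Theorem 5.** *There are an integer $\kappa$ and a load $\rho_0<1$ such that the following hold for every large $k$ and every $\rho\in[\rho_0,1)$.*

*a) On some infinite tree with degrees in $\{k,\kappa k\}$, the workload of a user of degree $k$ tends to infinity in probability.*

*b) Consider the configuration model with fixed positive proportions of these two degrees, with loops and repeated edges erased. Then $\max\{W_v:d_v=k\}\to\infty$ in probability as $N\to\infty$.*

See Appendix C for the proof. Part b) uses the random graph model of the experiments in [1], with other degrees. The overloaded users it exhibits have the smaller degree.

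**Critical loads.** Theorems 1, 2, 4 and 5 combine as follows.

**Corollary 2.** *If $k_{\max}\ge k_1$, then $1/2\le\rho_c(\mathcal K)\le1-c/k_{\max}$. As $k\to\infty$, $\rho_c(\{k\})$ tends to $1$, whereas $\rho_c(\{k,\kappa k\})$ is eventually at most $\rho_0$.*

## VI. Related Work

**Mean field model.** The classical limit [2], [3] extends to suitable graphs of diverging degree [7], [8]. Fluid limits also hold for sparse graphs that are resampled rapidly [9]. For static graphs of bounded degree, Gast [10] studies a pair approximation, and Goldsztajn and Ferragut [11] prove geometric lower bounds on the average tail. These works and the differential equations of [1] describe averages over users. Our theorems describe individual users.

**Saturation.** The closest work is by Goldsztajn, Borst and van Leeuwaarden [6]. They prove that a server saturates when it is compatible with a diverging number of dispatchers of bounded degree. Our examples have bounded, or even equal, degrees, and a whole infinite network can saturate. Lemma 1 is a standard coupling, similar to their monotone transformations. For static load balancing, Hajek [12] showed that a boundary at infinity can affect the loads.

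**Instability below capacity.** Subcritical instability is known for multiclass networks [13], for fluid equilibria with class- and server-dependent service rates [14], and for routing with errors [15]. Bramson [5] obtains unbounded stationary work by varying the service laws under a special discipline. Our system has identical exponential servers and exact comparisons, and every finite set of users satisfies the stability condition of [4].

**Techniques.** Lemma 2 adapts the potential of Peres, Talwar and Wieder [16], in the spirit of drift proofs of state space collapse [17]. Restoring a noisy level by a majority of inputs goes back to von Neumann [18]. The constant $1/3$ in the proof of Lemma 5 is Ramanujan's constant for the Poisson median [19]. Transport driven by uneven noise is familiar in physics [20].

## VII. Conclusion

Bounded degrees and spare capacity at every user do not make Po2 uniformly stable, even on regular graphs. Spare capacity larger than the growth rate of the graph does, and this condition is sharp up to a constant factor. We have not determined the exact order of $1-\rho_c(\{k\})$, or the smallest degree at which instability occurs.

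## Appendix A. Proof of Dominance and Uniform Stability

### A. Proof of Lemma 1

A service ring preserves the order. An arrival can break it only if the task joins some $v$ in the first system while $Q_v=Q'_v$. Let $u$ be the other user in the comparison. Then $Q'_u\ge Q_u\ge Q_v=Q'_v$. Either $Q'_u>Q'_v$, or both systems have a tie and use the same coin. In both cases the task also joins $v$ in the second system. ∎

**Drift facts.** Let $\mathcal L$ be the generator. Each $Q_v(t)$ is dominated by a Poisson variable. So Dynkin's formula applies to functions $f$ of finitely many workloads with at most exponential growth. We use three consequences.

- (F1) If $f$ is increasing, then $\mathbb E\mathcal Lf(Q(t))=\frac{d}{dt}\mathbb Ef(Q(t))\ge0$.
- (F2) In a stationary finite network, $\mathbb E\mathcal Lf=0$ for bounded $f$.
- (F3) In a stationary finite network, if $f\ge0$ and $\mathcal Lf\le g-cf$ with $g$ bounded and $c>0$, then $\mathbb Ef\le\mathbb Eg/c$. To see this, integrate from the empty state and apply Fatou's lemma.

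If $S$, $A$ and $D$ are the total workload, arrival rate and departure rate of a set of users, then (F2) gives

$$\mathbb E[A;S=s]=\mathbb E[D;S=s+1]\quad(s\ge0),\qquad\mathbb EA=\mathbb ED.\tag{4}$$

### B. Proof of Theorem 1

a) Put $s_{v,i}=\mathbb P(Q_v(t)\ge i)$. A task generated at $u$ joins $v$ only if $Q_u\ge Q_v$. Hence (F1), applied to $(Q_v-i)^+$, gives

$$s_{v,i+1}\le\mathbb E[A_v;Q_v\ge i]\le\rho s_{v,i}+\rho\sum_{u\sim v}s_{u,i}/d_u.$$

The bound follows by induction on $i$.

b) For $a\ge0$ and $z>1$, let $\omega_u=e^{-a\,{\rm dist}(u,v)}$ and $\Phi=\sum_u\omega_uz^{Q_u}$. A task generated at $u$ raises $\Phi$ by at most $e^a(z-1)\omega_uz^{Q_u}$. Therefore

$$\mathcal L\Phi\le(1-1/z)\Big[\sum_u\omega_u\mathbf 1_{Q_u=0}-(1-\rho e^az)\Phi\Big].\tag{5}$$

Choose $a>\gamma(\mathcal G)$ and $z>1$ with $\rho e^az<1$. Then $\sum_u\omega_u$ is bounded uniformly in $v$. Summing (F1) over $u$ gives $\mathbb Ez^{Q_v(t)}\le\mathbb E\Phi\le\sum_u\omega_u/(1-\rho e^az)$.

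c) Take $a=0$ and $z=\rho^{-1/2}$. Inequality (5) remains true when tasks are discarded. So Foster's criterion gives positive recurrence of every finite system in this paper.

Without discarding, (4) shows that the mean number of idle users is $\varepsilon N$. By (F3), $\mathbb E\Phi\le\varepsilon N/(1-\sqrt\rho)\le2N$. Jensen's inequality gives $W_v\le\log(2N)/\log z\le2\log(2N)/\varepsilon$.

Finally, $\mathcal L\sum_uQ_u^2\le\sum_u(\rho+D_u-2\varepsilon Q_u)$. All moments are finite, so taking expectations gives $\sum_uW_u\le\rho N/\varepsilon$. ∎

### C. Proof of Theorem 2

Put $\rho'=\rho(1+\kappa)/2$. For $u\sim v$, put $p_{vu}=(1/d_u+1/d_v)/(1+\kappa)$. Then $p_{vu}\le1/k_{\min}$ and $\sum_up_{vu}\le1$. With $r_{v,x}=\sum_up_{vu}\mathbf 1_{Q_u\ge x}$, we have

$$A_v=\rho'(r_{v,Q_v}+r_{v,Q_v+1}).$$

**A change of variable.** Let $\zeta=(1-\rho')/2$ and $f(r)=\rho'r^2+\zeta r$. The map $f$ is an increasing bijection of $[0,r^*)$, where $r^*=(1-\zeta)/\rho'>1$. Writing $f^j$ for its iterates, its Koenigs function is

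$$\psi(r)=\lim_{j\to\infty}\zeta^{-j}f^j(r)=r\prod_{j\ge0}\big(1+\rho'f^j(r)/\zeta\big).$$

The product converges locally uniformly for complex $|r|<r^*$. So $\psi$ is analytic with nonnegative coefficients, $\psi'\ge1$ on $[0,r^*)$, and $\psi\circ f=\zeta\psi$.

Put $g_{v,x}=\zeta^{-x}\psi(r_{v,x})$. For an integer $m\ge2$, let $\eta=\zeta^m/8$ and $\tau=\eta^{m+1}$. At a fixed time $t$, define

$$M=\sup_{v,\ x\ge0}\max\big\{\mathbb Eg_{v,x}^m,\ \tau\zeta^{-mx}\mathbb P(Q_v\ge x)\big\}.$$

This is finite by Poisson domination. The terms with $x=0$ are at most $\psi(1)^m$. We show that the terms with $x\ge1$ are at most $M/2$. Then $M\le\psi(1)^m$ for all $t$, which proves the theorem.

**The second term.** By (F1),

$$\mathbb P(Q_v\ge x)\le\mathbb E[A_v;Q_v\ge x-1]\le2\eta\,\mathbb P(Q_v\ge x-1)+2\,\mathbb P(r_{v,x-1}>\eta).$$

By Markov's inequality, the second term is at most $2\zeta^{-m}(\eta+\tau\eta^{-m})M=M/2$.

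**The first term.** Write $r=r_{v,x}$, $g=g_{v,x}$ and $r_-=f^{-1}(r)$. Since $\psi'\ge1$, for every $u$ and $|y-x|\le1$ we have

$$r_{u,y}\le f^{y-x}(r)+\zeta^y(g_{u,y}-g)^+.$$

Below, $c$ and $C$ depend only on $\rho'$. It follows that

$$\begin{aligned}\mathcal Lr&=\rho'\sum_up_{vu}\mathbf 1_{Q_u=x-1}(r_{u,x-1}+r_{u,x})-r+r_{v,x+1}\\&\le\rho'(r_-^2-r^2)-r+f(r)+C\zeta^x\Xi,\end{aligned}$$

where

$$\Xi=(g_{v,x-1}-g)^++(g_{v,x+1}-g)^++\sum_up_{vu}\big[(g_{u,x-1}-g)^++(g_{u,x}-g)^+\big].$$

The terms before $C\zeta^x\Xi$ add up to $-\zeta(r_--r)$. This is at most $-cr$, because $r_-\le f^{-1}(1)<r^*$.

Now expand $g^m$ as a function of $r$. The second-order part of $\mathcal Lg^m$ is at most $C_m\zeta^{-mx}r_{v,x-1}/k_{\min}$. For the first-order part, use $r\psi'(r)\ge\psi(r)$ and the inequality $mg^{m-1}(\tilde g-g)^+\le\tilde g^{\,m}$ for $\tilde g\ge0$. Then (F1) gives

$$0\le\mathbb E\mathcal Lg^m\le-cm\,\mathbb Eg^m+CM+C'_mM/(\tau k_{\min}).$$

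Choosing $m$ large, and then $k^*$ large, gives $\mathbb Eg^m\le M/2$. ∎

## Appendix B. Proof of Instability under Heterogeneous Degrees

### A. Proof of Lemma 2

Let $\xi=e^{-\theta Z'}$, $\Phi=\sum_{v\in\mathcal C}\cosh\beta Y_v$ and $g_v=\sinh\beta Y_v$. Let $\bar g$ be the average of the $g_v$. The product $\xi\Phi$ is a positive combination of functions $e^{l\cdot Q}$ with $\|l\|_1\le3\beta$. Using $e^x-1\le x+x^2$ for $|x|\le1$,

$$\mathcal L(\xi\Phi)\le\beta\xi\Big[\sum_{v\in\mathcal C}(g_v-\bar g)(A_v-D_v)+46\beta\Phi\Big].$$

Substitute (1) into the sum. The constant $\rho$ contributes zero. The term $-D_v$ contributes at most zero, since $g_v$ and $D_v$ are both increasing in $Q_v$. Half-edges and edges leaving $\mathcal C$ contribute at most $2\beta\Phi$.

An internal edge contributes $(g_v-g_u)J_{uv}\le-|g_u-g_v|/(2n)$. Let $y^*$ be a median of the $Y_v$, and let $g^*=\sinh\beta y^*$. Applying assumption 1 to the level sets of $g$ shows that the internal edges contribute at most $-\frac h2\sum_v|g_v-g^*|$.

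Suppose $y^*>0$. For every $y<y^*$,

$$g^*-\sinh\beta y\ge(y^*-y)\,g^*/(2y^*).$$

This is immediate on $[-y^*,0]$, and elsewhere it follows from the convexity of $\sinh$ on $[0,\infty)$. Since $\sum_vY_v=0$, we have $\sum_v(y^*-Y_v)^+\ge ny^*$. Hence $\sum_v|g_v-g^*|\ge n|g^*|/2$. By symmetry this also holds for $y^*\le0$. Therefore

$$\Phi-n\le\sum_v|g_v|\le3\sum_v|g_v-g^*|.$$

Altogether,

$$\mathcal L(\xi\Phi)\le\beta\xi\Big[-\frac h6(\Phi-n)+48\beta\Phi\Big]\le\frac{\beta h}{12}\,\xi\,(2n-\Phi),$$

and (F3) applies. ∎

### B. Proof of Theorem 3

Throughout, $n$ is a large absolute constant. Put $\ell=\lfloor1/(n^2\varepsilon)\rfloor$, which is at least $1$ if $c\le n^{-2}$. Put $\theta=1/(n\ell)$, so that $\varepsilon n\le\theta\le1/n$. Cut the edges of $\mathcal G_\ell$ between levels $L$ and $L+1$, and consider levels $0,\dots,L$ in stationarity.

**Notation.** Follow one path of clusters from level $0$ to level $L$. For cluster $i$, let $Z_i$ be the average workload, and let $A^i,D^i$ be the total arrival and departure rates. Let $J_i$ be the net flow to its parent, with $J_0=0$. With $a=\rho/d$, we have $-2/n\le J_i\le a$, $|J_i|\le a$ and $A^i\ge n/2$. Define

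$$\xi_i=e^{-\theta Z_i},\qquad U_i=\mathbb E\xi_i,\qquad U_i^*=\max_{j\le i}U_j,\qquad F_i=\mathbb E[J_i\xi_i].$$

We will show that $U_i$ grows exponentially in $i$.

Lemma 2 applies to every cluster with $h=n^{-1/3}/2$. Indeed, the external contributions are at most $2/d\le\beta$, and $\theta\le\beta^2$. By Jensen's inequality, for every user $v$ and every $i$,

$$\mathbb E[|Y_v|\xi_i]\le RU_i,\qquad R=\log(4n)/\beta=O(n^{1/3}\log n).\tag{6}$$

In particular, $4aR\le1$.

**Balance of one cluster.** By (F2), $\mathbb E[\xi_iA^i]=e^{\theta/n}\mathbb E[\xi_iD^i]$. Hence $\mathbb E[\xi_i(A^i-D^i)]\le2\theta U_i$. Using (1), $D^i\le n$ and the symmetry between children, we get

$$\chi_i\,\mathbb E[J_{i+1}\xi_i]\le F_i+3\theta U_i\qquad(i<L).\tag{7}$$

Also $(A^i-D^i)^-\le\theta+J_i+4/n$. Hence

$$B_i:=\mathbb E[\xi_i(A^i-D^i)^+]\le F_i+7U_i/n\qquad(i\le L).\tag{8}$$

**The parent is seldom far below the child.** Fix $i<L$ and put $X=Z_i-Z_{i+1}$. Let $\Upsilon$ be the sum of $|Y_v|$ over the two ends of the link between these clusters. There are three cases.

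- If $X<-\Upsilon$, then $J_{i+1}=a$ and $\xi_i>\xi_{i+1}$.
- If $X>\Upsilon$, then $J_{i+1}<0$ and $\xi_i<\xi_{i+1}$.
- Otherwise, $|\xi_i-\xi_{i+1}|\le\theta\Upsilon(\xi_i+\xi_{i+1})$.

In every case,

$$J_{i+1}(\xi_i-\xi_{i+1})\ge a(\xi_i-\xi_{i+1})^+-2a\theta\Upsilon(\xi_i+\xi_{i+1}).$$

Taking expectations and using (6) and (7),

$$F_{i+1}+a\,\mathbb E(\xi_i-\xi_{i+1})^+\le F_i/\chi_i+4\theta(U_i+U_{i+1}).\tag{9}$$

Iterate from $F_0=0$, and use $\sum_{j\ge0}2^{-\lfloor j/\ell\rfloor}=2\ell$. With (8), this gives for all $i\le L$

$$F_i\le16U_i^*/n,\qquad B_i\le23U_i^*/n.\tag{10}$$

**The parent is often far above the child.** Let $\delta=10^{-5}$. We claim that if $i<L$ and $U_i^*\le2U_i$, then

$$\mathbb E(\xi_{i+1}-\xi_i)^+\ge\frac\delta\ell\,(U_i+U_{i+1}).\tag{11}$$

If $U_{i+1}\ge2U_i$, the left side is at least $U_{i+1}-U_i\ge(U_i+U_{i+1})/3$. So assume $U_{i+1}^*\le2U_i$.

Put $s=n/10^4$, and take $y\in\mathbb Z/n$ with $|y|\le s$. Consider $G=\exp(-\theta\min(Z_i,Z_{i+1}+y))$. It is multiplied by $e^{-\theta/n}$ at rate $A^i\mathbf 1_{X<y}+A^{i+1}\mathbf 1_{X>y}$. It is multiplied by $e^{\theta/n}$ at rate $D^i\mathbf 1_{X\le y}+D^{i+1}\mathbf 1_{X\ge y}$. By (F2), the $G$-weighted mean of the first rate is at least that of the second. Rearranging,

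$$\begin{aligned}\mathbb E[GA^i;X=y]&\le\mathbb E[G(A^i-D^i);X\le y]+\mathbb E[G(A^{i+1}-D^{i+1});X>y]\\&\le B_i+2B_{i+1}.\end{aligned}$$

By (10), $\mathbb E[\xi_i;X=y]\le276U_i/n^2$. There are at most $3sn$ values of $y$, so $\mathbb E[\xi_i;|X|\le s]\le U_i/4$.

If $X<-s$, then $\Upsilon\ge s$ or $J_{i+1}=a$. By (6), $\mathbb E[\xi_i;\Upsilon\ge s]\le2RU_i/s$. By (7) and (10),

$$a\,\mathbb E[\xi_i;J_{i+1}=a]\le\mathbb E[(J_{i+1}+2/n)\xi_i]\le37U_i/n.$$

For large $n$ these give $\mathbb E[\xi_i;X<-s]\le U_i/4$. Thus $\mathbb E[\xi_i;X>s]\ge U_i/2$. On the event $X>s$ we have $\xi_{i+1}-\xi_i\ge\theta s\,\xi_i=10^{-4}\xi_i/\ell$. Since $U_i+U_{i+1}\le3U_i$, this proves (11).

**Induction.** Let $V_i=U_i-F_i/a$ and $\eta=32/(an)$. For large $n$, $\eta\le\delta/32$. Always $V_i\le(1+\eta)U_i$.

Suppose $U_i^*\le2U_i$. Then $V_i\ge(1-\eta)U_i$ by (10). Combining (9), (11) and $F_i\ge-2U_i/n$,

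$$V_{i+1}\ge V_i+\frac{\delta-\eta}{\ell}U_i-\eta U_i\mathbf 1_{\chi_i=2}\ge V_i\exp\Big(\frac{\delta}{4\ell}-4\eta\mathbf 1_{\chi_i=2}\Big).$$

Among any $r$ consecutive levels, at most $r/\ell+1$ branch. So if $U_j^*\le2U_j$ for all $j\le i$, then for all $j\le i$,

$$U_{i+1}\ge\frac{1-\eta}{1+\eta}\,e^{-\delta/8}\,e^{\delta(i+1-j)/(8\ell)}U_j\ge\tfrac12e^{\delta(i+1-j)/(8\ell)}U_j.$$

In particular $U_{i+1}^*\le2U_{i+1}$. The hypothesis is trivial at level $0$, so it holds at every level. Since $U_L\le1$, we obtain

$$U_j\le2e^{-\delta(L-j)/(8\ell)}\qquad(0\le j\le L).\tag{12}$$

**Part a).** For a user $v$ at level $j$, Lemma 2 gives $\mathbb Ee^{-\theta Q_v}\le4nU_j$. By Lemma 1, the same bound holds for $\limsup_t\mathbb Ee^{-\theta Q_v(t)}$ on $\mathcal G_\ell$, from any initial state. Letting $L\to\infty$ in (12) shows that $Q_v(t)\to\infty$ in probability.

The degrees are at most $n$. A ball of radius $r$ has at most $n(2r+1)2^{2r/\ell+1}$ users. Hence $\gamma\le2/\ell\le4n^2\varepsilon$.

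**Part b).** Take the graph induced by levels $0,\dots,L+1$. It has $N\le n(L+2)2^{(L+1)/\ell}$ users, so $\log N\le L/\ell$ for large $L$. By Lemma 1, Jensen's inequality and (12), for large $L$,

$$\max_vW_v\ge\theta^{-1}\log(1/U_0)\ge\frac{n\delta L}{16}\ge\frac{\delta\log N}{32n\varepsilon}.\qquad∎$$

## Appendix C. Proof of Instability under a Homogeneous Degree

### A. Proof of Lemma 3

Write $\nu=p\nu'+(1-p)\nu''$, and take circuits of accuracy $\delta$ for $\nu'$ and $\nu''$. Attach $\lfloor p(k-1)\rfloor$ copies of the first to a new root $v$. Attach copies of the second to its remaining unmarked half-edges. The size exponent $M$ grows by at most one.

Supply $H$-good inputs. Discard every task that is compared across an edge at $v$ and would join the other end. By Lemma 1 this can only lower $Q_v$. The $k-1$ attached sources now evolve independently, exactly as they would alone. Let $X_i$ be their root workloads.

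When $Q_v=H+x$, tasks join $v$ at rate

$$\hat\alpha(x)=\frac\rho k\sum_i\big(\mathbf 1_{X_i\ge H+x}+\mathbf 1_{X_i\ge H+x+1}\big),$$

which is nonincreasing in $x$. Note that $\alpha(x)=\nu[x,\infty]+\nu[x+1,\infty]$. By (2) and independence, for large $k$ we have $\mathbb E(\alpha(x)-\hat\alpha(x))^+\le5\delta$ whenever $|x|\le1/\delta-1$.

Let $\hat q$ be the stationary law of $Q_v-H$. By (4), $\hat q(x+1)\ge\mathbb E[\hat\alpha(x);Q_v=H+x]$ for every integer $x$. Using this once directly and once summed over levels, for $|x|\le1/\delta-1$,

$$\hat q(x+1)\ge\alpha(x)\hat q(x)-5\delta,\qquad\hat q[-\infty,x+1]\ge\alpha(x)\,\hat q[-\infty,x]-5\delta.\tag{13}$$

Suppose $q$ is not attainable. Then there is a sequence of such laws $\hat q$, with $\delta\to0$, that violate (2) for $q$ at one fixed accuracy. By compactness, a subsequence converges on $\mathbb Z\cup\{\pm\infty\}$ to a law $\bar q$ that does not stochastically dominate $q$.

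The law $\bar q$ satisfies (13) for all $x$ with no error term. Letting $x\to-\infty$ in the second inequality gives $\bar q(\{-\infty\})=0$. The first shows that $\bar q/q$ is nondecreasing on the support of $q$, which is $\mathbb Z$ or a left half-line. Hence $\bar q$ dominates $q$, a contradiction. ∎

### B. Proof of Lemma 4

Fix $\delta\in(0,1/2)$. Since $\nu_1$ is attainable, there are $K_0$ and circuits whose root workload is at least $H-K_0$ with probability at least $1-\delta$. Let $\sigma>0$ be small in terms of $\delta$ and $K_0$. Put $K=\sigma^{-1/2}$, require $c\le\delta\sigma$, and take $k$ large.

From a clique on $k+1$ users, cut a matching of $j+j'$ edges, where $j=\lceil\sigma k\rceil$ and $j'=\lceil\delta\sigma k\rceil$. Attach one of the above circuits to each of the $2j$ endpoints $v_i$ of the first $j$ edges. Let $X_i$ be the workload of its root. Call the other $2j'$ endpoints outlets, and make one of them the new root.

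After supplying inputs, cut the edges from the other outlets to their inputs. This lowers workloads and makes all outlets equivalent under automorphisms. By Lemma 1, $\mathbb P(X_i\ge H-K_0)\ge1-\delta$. Let $Z$ be the average workload of the clique, and let $A,D$ be its total rates.

**Users stay close to $Z$.** Lemma 2, with $h=1/3$ and $\theta=0$, gives

$$\sum_v\mathbb P(|Q_v-Z|>K)\le4(k+1)e^{-\beta K}.$$

The average of these probabilities over the $v_i$, or over the outlets, is at most $4e^{-\beta K}/(\delta\sigma)\le\delta$. By symmetry, the bound $\delta$ holds for the root.

**$Z$ reaches the input level about half of the time.** By (1),

$$A=\rho(k+1)+\frac\rho k\sum_{i=1}^{2j}\operatorname{sgn}(X_i-Q_{v_i})-\frac{2j'\rho}k.$$

Since $\mathbb EA=\mathbb ED\le k+1$, the average of $\mathbb E\operatorname{sgn}(X_i-Q_{v_i})$ is at most $j'/j+\varepsilon k(k+1)/(2j\rho)\le2\delta$. So the average of $\mathbb P(Q_{v_i}\ge X_i)$ is at least $1/2-\delta$. It follows that $\mathbb P(Z\ge H-K_0-K)\ge1/2-3\delta$.

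**$Z$ is spread out.** Let $S=(k+1)Z$. Summing (4) over levels,

$$\mathbb E[A;S=s]=\mathbb E[A-D;S\le s]\le\mathbb E(A-D)^+=\mathbb E(A-D)^-.$$

The last term is at most $\varepsilon(k+1)+2(j+j')/k\le4\sigma$. Since $A\ge(k+1)/2$, the variable $Z$ lies in any given interval of length $\Lambda\ge1$ with probability at most $16\sigma\Lambda$. For $\Lambda=K_0+2K+1/\delta$ and small $\sigma$, this is at most $\delta$.

Combining the three steps gives $\mathbb P(Q_{\rm root}\ge H+1/\delta)\ge1/2-5\delta$. As $\delta$ is arbitrary, $\nu_\infty$ is attainable. ∎

### C. Proof of Lemma 5

Write $y=x-m$. The symbol $\tilde O$ hides powers of $\log(1/p)$, and all implied constants are absolute. Any law $q=T_p\nu$ is log-concave, because $s_\nu$ is nonincreasing. Summing (3) and using antisymmetry gives

$$\sum_xs_\nu(x)q(x)=0=\sum_xs_q(x)\nu(x).\tag{14}$$

Also $s_q(x)-s_q(x+1)=q(x)+q(x+1)$.

**First operator.** Let $q_1=T_p\nu$ and $X\sim\nu$. For integers $x_0<x$,

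$$\sum_{z=x_0}^{x-1}\operatorname{sgn}(X-z)=|X-x_0|-|X-x|+O(1).$$

Moreover $\mathbb E|X-x|=|y|+O(p^{-1/3})$. Taking logarithms in (3), summing and normalizing, we get for all $x$

$$q_1(x)=\frac p2\exp\big(-p|y|+O(p^{2/3}+p^2|y|)\big).\tag{15}$$

Thus $q_1=O(p)$, and by (3) the second differences of $s_{q_1}$ are $O(p^2)$. The piecewise linear interpolation of $s_{q_1}$ therefore satisfies

$$s_{q_1}(m+y)=s_{q_1}(m)+s'y+O\big(p^2(1+y^2)\big)$$

for some slope $s'$. Averaging over $\nu$ and using (14) gives $s_{q_1}(m)=O(p^{4/3})$.

Now integrate the slope given by (15). In the window $|y|\le p^{-1/2}\log(1/p)$,

$$s_{q_1}(x)=-py+\tfrac12p^2y|y|+\tilde O(p^{7/6}).$$

**Second operator.** Let $q_2=T_1q_1$. In the same window,

$$\log\frac{q_2(x+1)}{q_2(x)}=-py+\tfrac12p^2(y|y|-y^2)+\tilde O(p^{7/6}).$$

Summing and exponentiating gives $q_2(x)=b\,[g(y)+\tilde O(p^{2/3})]$ for a constant $b>0$, where

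$$g(y)=e^{-py^2/2}\Big(1+\frac{py}2+\frac{p^2(|y|^3-y^3)}6\Big).$$

At the ends of the window, $q_2/b$ is smaller than any power of $p$, and the outward ratio of consecutive terms is at most $1-p^{1/2}$. By log-concavity, the mass outside the window is $O(p^{10}b)$. Hence $b=\Theta(p^{1/2})$.

The trapezoid rule has error $O(\int|g''|)=O(p^{1/2})$ on either side of $y$, and the two endpoint terms cancel. Therefore

$$s_{q_2}(x)=b\Big[\int_{\mathbb R}\operatorname{sgn}(z)g(z)\,dz-2\int_0^yg(z)\,dz+\tilde O(p^{1/6})\Big].$$

The first integral equals

$$\int_0^\infty e^{-pz^2/2}\Big(pz-\frac{p^2z^3}3\Big)dz=1-\frac23=\frac13.$$

In the smaller window $|y|\le p^{-1/4}\log(1/p)$, the second integral is $y+\tilde O(p^{1/4})$. So in that window,

$$s_{q_2}(x)=-2b\,\big[y-\tfrac16+\tilde O(p^{1/6})\big].\tag{16}$$

**Third operator.** Let $q_3=T_1q_2$. By (16), $\log q_3(x)={\rm const}-by^2+\tilde O(p^{1/4})$ in the smaller window. As before, log-concavity shows that the sum of $(1+y^2)q_3(x)$ outside it is $O(p^{10})$. Hence $\sum_xy^2q_3(x)=O(p^{-1/2})$.

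Finally, (14) gives $\sum_xs_{q_2}(x)q_3(x)=0$. Substituting (16) yields $\sum_xy\,q_3(x)=\frac16+\tilde O(p^{1/6})$. ∎

### D. Proof of Theorem 4

**Gaining one level.** Fix $p$ so small that $\nu_1$ has variance at most $p^{-2/3}$, and that the cycle in Lemma 5 preserves this bound and raises the mean by at least $1/7$. By Chebyshev's inequality, finitely many cycles give an attainable law with mass at least $9/10$ on $[1,\infty)$.

Apply (2) to this law with $\delta=1/10$. We obtain constants $c,M$ and, for every large $k$, a circuit $\Gamma$ with at most $k^M$ users. For all $H$ and all $\rho\in[1-c/k,1)$, it turns $H$-good inputs into an $(H+1)$-good source.

Let $\mathcal S_0$ be a single user with $k$ half-edges. Let $\mathcal S_{H+1}$ be $\Gamma$ with copies of $\mathcal S_H$ as inputs. Then $\mathcal S_H$ is $H$-good and has at most $k^{(M+2)H}$ users.

**Part b).** Take $2k$ copies of $\mathcal S_H$. For each user with $r$ half-edges, join its $2k$ copies by an $r$-regular simple graph. Keep one component. It is $k$-regular and has $N\le2k^{(M+2)H+1}$ users. By Lemma 1 it contains a user with $W_v\ge2H/3$. Since $N\to\infty$ with $H$, part b) follows after decreasing $c$.

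**Part a).** Start from $\Gamma$ and attach copies of $\Gamma$ to all unmarked half-edges, without end. Join two copies of the result by their marked half-edges. This graph is connected and $k$-regular.

For every $H$, the root of any copy of $\Gamma$ becomes the root of $\mathcal S_H$ after cutting edges. So it satisfies $\lim_t\mathbb P(Q_v(t)\ge H)\ge2/3$ for every $H$.

Extend the clocks to all real times. Let $Q^\infty$ be the increasing limit, as $s\to\infty$, of the processes started empty at time $-s$. It is stationary. A workload changes finitely often in bounded time, so the event $\{Q_v^\infty(0)=\infty\}$ is invariant under time shifts. By ergodicity of the clocks, it has probability $0$ or $1$. Call $v$ *saturated* in the second case. The roots of all copies of $\Gamma$ are saturated.

Let $\mathcal U$ be a finite set of unsaturated users. Suppose it has $e_+$ edges to saturated users and $e_-$ other outgoing edges. Its total workload is finite and stationary with integrable increments, so its mean drift is zero. By (1),

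$$e_+-e_-\le\varepsilon k|\mathcal U|/\rho\le2c|\mathcal U|.\tag{17}$$

The circuit $\Gamma$ consists of gates and cliques. The cliques use finitely many values of $\sigma$, none depending on $k$. Decrease $c$ below half of the smallest of them. Now work from the inputs of a copy of $\Gamma$ toward its root.

An unsaturated gate whose attached roots are saturated has $e_+\ge k-1$ and $e_-\le1$, contradicting (17). For a clique whose attached roots are saturated, let $\mathcal U$ be its unsaturated part, so that $e_-\le1$. If $\mathcal U$ is the whole clique, then $e_+\ge2\sigma k$. If it is a nonempty proper part, then $e_+\ge(k+1)/3$. Both contradict (17) for large $k$.

Thus every user is saturated, and $Q_v(t)\to\infty$ in probability from the empty state. Lemma 1 extends this to every initial state. ∎

### E. Proof of Theorem 5

Now let sources and circuits be trees with degrees in $\{k,\kappa k\}$ and a root of degree $k$. Call a law attainable if, for every $\delta$, there are $c$ and $\kappa_0$ with the following property. For each integer $\kappa\ge\kappa_0$ and all large $k$, some circuit satisfies (2) for every $\rho\in[1-c,1)$, every $H$ and all $H$-good inputs.

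The proof of Lemma 3 is unchanged once we require $c\le\delta/4$. So $\nu_1$ is attainable, and $T_1$ preserves attainability. We need a replacement for the clique.

Fix an integer $L>1/\delta$. Each application of $T_1$ moves the top of the support up by one. So some attainable law gives mass $\pi>0$ to $[L,\infty)$. Take circuits for it whose roots reach $H+L$ with probability at least $\pi/2$. Attach $\kappa k-1$ of them to a *hub* of degree $\kappa k$, and discard tasks as in the proof of Lemma 3.

With probability $1-o(1)$ as $k\to\infty$, at least $\kappa k\pi/4$ of these roots have workload at least $H+L$. On that event, a hub below $H+L$ receives tasks at rate at least $\kappa\pi/8$. Its mean arrival rate is at most $1$. Hence, for large $\kappa$ and $k$,

$$\mathbb P(Q_{\rm hub}<H+L)\le\frac8{\kappa\pi}+o(1)\le\delta.$$

Attach such hubs to a gate in place of the circuits for $\nu_\infty$. For $|x|\le1/\delta$, each contributes to $\hat\alpha(x)$ an independent term in $[0,2/k]$ with mean at least $(\rho/k)(1-\delta)$. This is at least the mean required of a circuit for $\nu_\infty$. So (13) holds with $\alpha=1+ps_\nu$, and $T_p$ again preserves attainability.

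Lemma 5 now gives $\kappa$, a load $\rho_0=1-c$ and, for every large $k$, a circuit $\Gamma$ that gains one level. The $H$-good trees $\mathcal S_H$, the infinite tree and the saturation of the roots of $\Gamma$ follow as in the proof of Theorem 4. This proves a).

For b), we use local convergence of the configuration model [21, Ch. 4]. The fraction of users with any given finite-radius neighborhood converges in probability to its probability in the associated branching process. Every finite tree with the two prescribed degrees occurs in that process with positive probability. So for fixed $H$, with probability tending to one, the graph contains $\mathcal S_H$ with the right degrees. By Lemma 1, its root has $W_v\ge2H/3$. ∎
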